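# Global Convergence of Phased Learning for Multi-Source Mixtures, and an Exponential Separation from Direct Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A mixture over several data sources can be trained directly on its likelihood, or in two phases, the first of which trains all sources with equal weight. Guo (2023) compared these methods through bounds on source-wise gradients. We determine the exact worst-case limit of those gradients for general smooth networks, and find that the published bound for direct learning is false. We then pass from stationarity to global optimality, for mixtures with quantized representations, histogram predictions and a learned gate of bounded range. If the model is well specified and the smallest initial predictive probability is $\rho$, direct learning has excess loss $\tilde O(1/\sqrt{\rho I})$ after $I$ stochastic gradient steps, and this rate is tight. Phased learning attains $O(\log(I/\rho)/\sqrt I)$. Neither separation nor independence of the sources is assumed, and both bounds extend to misspecified models. From the uniform initialization on $K$ bins, direct learning can need $\Omega(K)$ steps where phased learning needs $O(\log^2K)$.

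## 1 Introduction

Forecasts often draw on several time series, such as the records of different sensors or exchanges. The mixture of Guo [1] gives each source its own predictor and combines the predictors through a softmax gate. Under *direct learning*, the gradient of each predictor is multiplied by its posterior weight, so a source that falls behind may stop learning. *Phased learning* therefore begins with an *impartial phase*, which uses equal weights. A *collective phase* on the mixture loss follows.

Let $M^2$ be the expected squared gradient norm of one source's own loss, averaged over $I$ steps. The main theorem of [1, Theorem 4.3] states

$$
\begin{aligned}
\text{Direct:}\quad&M^2\le\sqrt{10}\,G\sqrt{\frac{L\Delta}{I\pi^*}}+\frac1{2I}\sum_{i<I}\|\mathbb E\mathbf g_{\eta,i}-\mathbb E\mathbf d_{\eta,i}\|^2,\\
\text{Impartial phase:}\quad&M^2\le2G\sqrt{\frac{L\Delta}{I}}.
\end{aligned}\tag{1}
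$$

Here $L$ is a smoothness constant, $G^2$ bounds second moments, $\Delta$ is the decrease of the loss, and $\pi^*$ is the smallest posterior weight. The vectors $\mathbf g_\eta$ and $\mathbf d_\eta$ are the gradients that reach the representation through the predictor and through the gate.

**Challenges.** Eq. (1) does not control the mixture loss or the collective phase. Two upper bounds also cannot show that one method is slower than the other. A complete comparison must handle a nonconvex loss in which gate and predictors move together. It must also explain why the impartial phase helps, although it converges to the single-source conditional laws and these generally differ from the mixture components.

**Contributions.**

(1) For general smooth networks, we prove one bound that covers both methods. It contains the second line of Eq. (1), corrects the first, and has an optimal limiting value (Theorem 4.1).

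(2) For the histogram model of Sec. 3.2, we show that small source-wise losses always give a good starting point for the collective phase (Lemma 4.3).

(3) In that model we prove global convergence of both methods. The initialization enters as $\rho^{-1/2}$ for direct learning and as $\log(1/\rho)$ for phased learning (Theorem 4.4).

(4) We prove a lower bound for direct learning that matches in $\rho$ and $I$ up to a logarithm. It gives an exponential separation from a start at which all posterior weights are equal (Theorem 5.1).

## 2 Related work

**Mixture Models.** Makkuva et al. [2] obtain global guarantees by designing separate losses for the gate and the experts. Fruytier et al. [3] analyze EM as mirror descent and obtain local guarantees. Candocia et al. [4] prove global convergence of joint likelihood training for linear experts. Their result concerns population gradient EM, with well-separated Gaussian input clusters, overparameterization and a least-squares warm start. Our predictors are different, so neither result contains the other. Ours allows single-sample gradients, arbitrary input distributions and misspecification, and it proves that the warm start is needed for speed.

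**Competition between Sources.** Huang et al. [5] and Du et al. [6] show, in specific feature models, that joint multimodal training can leave a modality poorly learned. Mei et al. [7] show that softmax policy gradient escapes slowly from small initial probabilities. We know of no earlier matching rates for direct learning of the mixture in [1], or of a global guarantee for its phased learning.

**Gradient Methods.** Theorem 4.1 follows the descent argument for biased SGD, for which Ajalloeian and Stich [8] give error floors and tight abstract oracles. We add the exact floor for posterior weighting and attain it with an actual mixture.

Lemma 4.2 combines two known ideas. Comparing with a renormalized mixture, weighted by its active mass, comes from the specialist algorithms of Freund et al. [9]. The link between exponential parameterizations and log-barrier mirror descent appears in Amid and Warmuth [10], with discrete-time regret bounds in [11, 12]. A general potential argument for projected gradient descent is given in [13]. The bounds of [11, 12] assume convexity after reparameterization and bounded derivatives of the regularizer. Both assumptions fail here, so we argue directly.

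## 3 Problem and Model

### 3.1 Problem Statement

There are $S\ge2$ sources. A sample consists of their look-back windows $x=(x_1,\dots,x_S)$ and a target $y$. SGD draws independent samples from a distribution $P$. As in [1], $P$ may be the empirical distribution of the training windows, in which case nothing is assumed about the underlying time series. The forecast is

$$
p(y\mid x)=\sum_s\alpha_s(x)\,p_s(y\mid h_s),\qquad\alpha_s(x)\propto e^{f_s(h_s)},
$$

where $h_s$ is a representation of $x_s$. The mixture loss is $\mathcal L=-\mathbb E\log p$. Source $s$ has its own loss $\mathcal L_s=-\mathbb E\log p_s$ and posterior weight $\pi_s=\alpha_sp_s/p$.

### 3.2 Model Structure

Theorem 4.1 allows arbitrary modules. The other results use the following ones.

*Representation Module.* A fixed encoder maps each window to one of finitely many codes, and $x_s$ now denotes that code. Codes of probability zero are discarded. Each pair $r=(s,c)$ of a source and a code has a trainable *row* $\theta_r\in\mathbb R^K$, and $h_s=\theta_{s,x_s}$.

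*Prediction Module.* The target falls in one of $K\ge2$ bins, and $p_s(\cdot\mid h_s)=\operatorname{softmax}(h_s)$. We write $q_r=\operatorname{softmax}(\theta_r)$.

*Weight Module.* The gate shares the representation through $f_s(h)=\log\sum_ke^{h_k}$.

For an entry $j=(s,c,k)$, put $u_j=e^{\theta_j}$. Let $U_r$ be the sum of $u$ over row $r$. The mixture is then

$$
p_u(y\mid x)=\frac{u(x,y)}{U(x)},\qquad u(x,y)=\sum_su_{s,x_s,y},\qquad U(x)=\sum_sU_{s,x_s}.
$$

We use the same notation for other arrays $v,w$. Fix $B\ge1$, and call a nonnegative array *feasible* if all its row sums lie in $[1/B,1]$. Thus the gate logits range over an interval of length $\log B$, while the predictors are unrestricted. Define

$$
\mathcal E(u)=\mathbb E_x\,\mathrm{KL}\big(P(\cdot\mid x)\,\|\,p_u(\cdot\mid x)\big),\qquad\mathcal E^*=\min_{v\text{ feasible}}\mathcal E(v).
$$

The excess loss $\mathcal E$ differs from $\mathcal L$ by a constant. The minimum exists by compactness and lower semicontinuity, and it is zero for a well-specified model.

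Let $n$ be the number of rows. Call $(s,c,k)$ *active* if $P(x_s=c,y=k)>0$, and let $N\le nK$ be the number of active entries.

## 4 Direct and Phased Learning

All proofs are in Appendix B.

### 4.1 Issues with Direct Learning

Let $\Theta_s$ be the parameters of source $s$ in a general network. By [1, Lemma 4.1 and Sec. 4.3], both methods have the form

$$
\Theta_{s,i+1}=\Theta_{s,i}-\gamma(\lambda_i\mathbf g_i+\mathbf d_i),
$$

where $\mathbf g_i$ is an unbiased gradient of $\mathcal L_s$. In direct learning, $\lambda_i$ is the posterior weight and $\mathbf d_i$ is the gradient through the gate. In the impartial phase, $\lambda_i=1/S$ and $\mathbf d_i=0$.

**Theorem 4.1.** *Let $\mathcal L_s$ be $L$-smooth, with $\mathcal L_s(\Theta_{s,0})-\inf\mathcal L_s\le\Delta$. Suppose that $\lambda_i\in[a,b]\subseteq[0,1]$ with $b>0$, and that, conditionally on the past,*

$$
\mathbb E\|\mathbf g_i\|^2\le\Gamma^2,\qquad\mathbb E\|\mathbf d_i\|^2\le H^2,\qquad\|\mathbb E\mathbf d_i\|\le\zeta\Gamma.
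$$

*Put $M^2=\frac1I\sum_{i<I}\mathbb E\|\nabla\mathcal L_s(\Theta_{s,i})\|^2$ and*

$$
\kappa=\frac{b-a+2\zeta}{a+b},\qquad R=\frac{2(b\Gamma+H)}{a+b}\sqrt{\frac{2L\Delta}{I}}.
$$

*(i) For $\gamma=\sqrt{2\Delta/(LI)}/(b\Gamma+H)$, we have $M^2\le\kappa\Gamma M+R$. Consequently $M^2\le\min\{\Gamma^2,\ \kappa^2\Gamma^2+2R\}$.*

*(ii) Let $0\le a<b\le1$, $\zeta\ge0$ and $0<\varphi<\min\{1,\kappa\}$. There is a two-source mixture satisfying the hypotheses on which direct learning has $\lim_{I\to\infty}M\ge\varphi\Gamma>0$. This holds from every fixed initialization and for every choice $\gamma\asymp I^{-1/2}$.*

In the normalization of [1], $\Gamma=\sqrt2G$. For the impartial phase, $\kappa=H=0$, and part (i) is exactly the second line of Eq. (1). For direct learning take $a=\pi^*$, $b=1$ and $H=G$. This gives

$$
M^2\le\kappa^2\Gamma^2+14G\sqrt{L\Delta/I},
$$

whose vanishing term is free of $\pi^*$.

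Part (ii) refutes the first line of Eq. (1). For $a>0$ and $\zeta=0$, the example has no representation parameters, so Eq. (1) would force $M\to0$. The proof in [1] uses $\langle\mathbb E\mathbf g,\mathbb E[\pi\mathbf g]\rangle\ge\pi^*\|\mathbb E\mathbf g\|^2$, which can fail when $\pi$ and $\mathbf g$ depend on the same sample.

In this example, direct learning nevertheless approaches the global minimizer of the mixture loss. Source-wise gradients therefore cannot rank the two methods, and we turn to $\mathcal E$.

In the model of Sec. 3.2, a **direct step** is an SGD step on $\mathcal L$, followed by Euclidean projection of each row onto $\{\theta_r:1/B\le U_r\le1\}$. Appendix A describes both operations. We measure progress by the Itakura–Saito divergence

$$
D(w,u)=\sum_j\psi(w_j/u_j),\qquad\psi(t)=t-1-\log t\ge0.
$$

**Lemma 4.2.** *Let $u,w$ be positive and feasible, and let $\gamma\le1/2$. A direct step $u\to u^+$ on any sample $(x,y)$ satisfies*

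$$
D(w,u^+)-D(w,u)\le-\gamma(1-\gamma)\frac{w(x,y)}{u(x,y)}+\gamma(1+\gamma)\frac{W(x)}{U(x)}.\tag{2}
$$

*If $D(w,u^0)\le\Phi$ and $\gamma=\sqrt{\Phi/(2I)}\le1/2$, then $I$ direct steps from a positive feasible $u^0$ satisfy*

$$
\frac1I\sum_{i<I}\mathbb E\,\mathcal E(u^i)\le B^2\big(\mathcal E(w)+8\gamma\big).\tag{3}
$$

### 4.2 Phased Learning

The divergence grows like $1/u_j$ when a needed entry is small. The next lemma shows that small source-wise losses remove this cost. Let $m_{s,c,k}=P(y=k\mid x_s=c)$.

**Lemma 4.3.** *Let $q$ be any positive array with unit row sums, and let $\varepsilon_s=\mathbb E\,\mathrm{KL}(m_{s,x_s}\|q_{s,x_s})$. For every $I\ge1$ there is a positive feasible $w$ such that*

$$
D(w,q)\le N\big(4S+\log(B(I+1))\big),\qquad
\mathcal E(w)\le(S+1)\mathcal E^*+\Big(1+\frac BS\Big)\sum_s\varepsilon_s+\frac1I.
$$

The reason is a domination property. If $v$ represents $P$ exactly, then $v_j\le Sm_j$ for every $j$. The impartial phase thus learns laws that cover the true components, up to a factor $S$.

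The **impartial phase** makes $I$ steps

$$
\theta_{s,x_s}\leftarrow\theta_{s,x_s}+\frac\gamma S\,(e_y-q_{s,x_s}),\qquad s=1,\dots,S,
$$

where $e_y$ is a coordinate vector. We average the iterates $\theta^0,\dots,\theta^{I-1}$ and shift each row so that $U_r=1$. The shift makes the gate uniform and preserves the predictors. The **collective phase** then makes $I$ direct steps with the same $\gamma$.

**Theorem 4.4.** *Let $P$ be arbitrary. Start from any array with unit row sums and entries at least $\rho>0$, and put $\Lambda=\log(2B(I+1)/\rho)$. Let $\Phi=n\Lambda/\rho$ for direct learning and $\Phi=NS\Lambda^2$ for phased learning. If $I\ge2\Phi$ and $\gamma=\sqrt{\Phi/(2I)}$, then*

$$
\text{Direct:}\qquad\frac1I\sum_{i<I}\mathbb E\,\mathcal E(u^i)\le B^2\mathcal E^*+6B^2\sqrt{\frac{n\Lambda}{\rho I}},\tag{4}
$$

$$
\text{Phased:}\qquad\frac1I\sum_{i<I}\mathbb E\,\mathcal E(u^i)\le(S+1)B^2\mathcal E^*+8B^3\Lambda\sqrt{\frac{NS}{I}}.\tag{5}
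$$

*In Eq. (5), the $u^i$ are the iterates of the collective phase.*

When $\mathcal E^*=0$, a uniformly chosen iterate therefore approaches the global optimum of the mixture loss. The bounds involve no quantity observed along the trajectory, such as $\pi^*$, and no lower bound on the probability of a code or a bin. Bins that never occur affect Eq. (5) only through $\log(1/\rho)$.

## 5 Comparison of Training Methods

Consider two sources, and suppose that only bins $0$ and $1$ occur.

- With probability $1/2$, $x=(*,*)$ and $y$ is uniform on $\{0,1\}$.
- With probability $1/2$, $x=(\circ,c)$ with $c$ uniform on $\{1,\dots,128\}$. Then $y$ equals the parity of $c$ with probability $3/4$.

Here $n=131$ and $N=262$. The model is well specified: put a unit mass on the parity of $c$ in row $(2,c)$, and put mass $1/2$ on each of $0$ and $1$ in the other rows. We start from $u^0\equiv1/K$, so $\rho=1/K$ and every initial posterior weight is $1/2$.

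**Theorem 5.1.** *Let $K\ge48B$, and run direct learning on this problem.*

*(i) For all step sizes $\gamma_i\in(0,1/2]$ and every sequence of samples from the support of $P$,*

$$
\mathcal E(u^i)\ge\frac1{64}\qquad\text{whenever}\quad\sum_{l<i}\gamma_l\le\frac K{30B}.
$$

*The same holds for SGD without projection, with $B$ replaced by $2$.*

*(ii) For every constant step size $\gamma\in(0,1/2]$ and every $I\ge1$,*

$$
\frac1I\sum_{i<I}\mathbb E\,\mathcal E(u^i)\ge\frac1{256}\min\Big\{1,\frac1{\sqrt{30B\rho I}}\Big\}.
$$

For fixed $B$, part (ii) matches Eq. (4) up to a factor $O(\sqrt\Lambda)$. By part (i), direct learning needs more than $K/(15B)$ steps to bring the excess loss below $1/64$. By Eq. (5), phased learning does so in expectation within $O(\log^2K)$ steps.

Training itself creates the imbalance. The uninformative row $(1,\circ)$ is visited more often than any informative row $(2,c)$, so it finds the occupied bins first. It then takes the posterior weight that the informative rows would need in order to follow.

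## 6 Conclusion

For general smooth networks, direct learning has a source-wise gradient floor whose worst-case value we determined. For histogram mixtures, both methods converge globally, and the impartial phase can reduce the number of steps exponentially.

The global results have limitations. They use a fixed quantizing encoder, and they add a projection and an averaging step to the method of [1]. They do not cover trained recurrent encoders or normal predictors. The separation is asymptotic in $K$ and concerns SGD with steps at most $1/2$. We do not claim that the dependence on $B$ or $S$ is optimal.

## Appendix A: Model Specification

**Gradient Step.** For a sample $(x,y)$, define

- $\pi_j=u_j/u(x,y)$ on the entries $j=(s,x_s,y)$;
- $\sigma_j=u_j/U(x)$ on all entries of the rows $(s,x_s)$.

Set both to zero elsewhere. Each is a probability vector. The SGD step on $-\log u(x,y)+\log U(x)$ is

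$$
\tilde\theta=\theta+\gamma(\pi-\sigma),\qquad\|\tilde\theta-\theta\|\le\sqrt2\gamma.\tag{6}
$$

This is the update of [1], with $\mathbf g=q_{s,x_s}-e_y$ and $\mathbf d=(\alpha_s-\pi_s)q_{s,x_s}$.

**Projection.** Suppose that a row sum $\tilde U_r$ violates one of its two bounds. By continuity along segments, any nearest feasible row $\theta_r^+$ meets that bound with equality. The Lagrange condition gives

$$
\theta_r^+-\tilde\theta_r=\mu u_r^+,\qquad\mu>0\Rightarrow U_r^+=1/B,\qquad\mu<0\Rightarrow U_r^+=1.\tag{7}
$$

If no bound is violated, take $\mu=0$. Since the old row is feasible,

$$
\|\mu u_r^+\|\le\|\tilde\theta_r-\theta_r\|\le\sqrt2\gamma<0.71.\tag{8}
$$

The displacements $t_j=\theta_j^+-\tilde\theta_j\in(-1,1)$ solve $t_je^{-t_j}=\mu\tilde u_j$, so they increase strictly with $\mu$. The prescribed row sum therefore determines $\mu$. In particular, the projection is unique even though the set is nonconvex, and it reduces to a monotone scalar equation.

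## Appendix B: Proofs

### Theorem 4.1 (exact source-wise floor)

*Proof of (i).* Let $\bar\lambda=(a+b)/2$ and $\mathcal G=\nabla\mathcal L_s(\Theta_{s,i})$. Since $|\lambda_i-\bar\lambda|\le(b-a)/2$, conditionally on the past we have

$$
\langle\mathcal G,\mathbb E[\lambda_i\mathbf g_i+\mathbf d_i]\rangle
\ge\bar\lambda\|\mathcal G\|^2-\Big(\frac{b-a}2+\zeta\Big)\Gamma\|\mathcal G\|
=\bar\lambda\big(\|\mathcal G\|^2-\kappa\Gamma\|\mathcal G\|\big).
$$

Also $\mathbb E\|\lambda_i\mathbf g_i+\mathbf d_i\|^2\le(b\Gamma+H)^2$. Sum the smoothness inequality over $i$, and bound the average of $\mathbb E\|\mathcal G\|$ by $M$. This gives

$$
\bar\lambda(M^2-\kappa\Gamma M)\le\frac\Delta{\gamma I}+\frac{\gamma L}2(b\Gamma+H)^2=\bar\lambda R.
$$

The consequence follows from $2\kappa\Gamma M\le\kappa^2\Gamma^2+M^2$ and $\|\mathcal G\|\le\Gamma$.

*Proof of (ii).* Fix $\varphi'\in(\varphi,\min\{1,\kappa\})$. Let the inputs be constant, and let $P(y=\pm1)=(1\pm\varphi')/2$. A third label has probability zero. Consider

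$$
\xi=\tfrac12a'(1+\varphi')-\tfrac12b'(1-\varphi').
$$

At $(a',b')=(a,b)$ this is less than $\zeta$, because $\varphi'<\kappa$. It increases along the segment to $(\bar\lambda,\bar\lambda)$, where it is positive. We can thus choose $a<a'<b'<b$ with either $\xi=0$ or $0<\xi<\zeta$.

The model has one parameter $\omega\in\mathbb R$, which enters through $t=\epsilon\tanh\omega$. Put $\alpha_0=a'/2$ and define

$$
p_1(\pm1)=\tfrac13e^{\pm t-Ct^2},\qquad\frac{\alpha_1}{\alpha_2}=\frac{\alpha_0}{1-\alpha_0}e^{\tau t},
$$

$$
p_2(1)=\frac{\alpha_0(1-a')}{3a'(1-\alpha_0)},\qquad p_2(-1)=\frac{\alpha_0(1-b')}{3b'(1-\alpha_0)}.
$$

Both values of $p_2$ are at most $1/3$. Each predictor gives its remaining mass to the third label.

At $t=0$, the posterior weight $\pi_1$ is $a'$ for $y=1$ and $b'$ for $y=-1$. Its mean $\bar\pi$ exceeds $\alpha_0$, and $\mathbb E[\pi_1y]=\xi$. Choose $\tau=-\xi/(\bar\pi-\alpha_0)$. As a function of $t$, the mixture loss $\ell$ satisfies

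$$
\ell'(t)=-\mathbb E\big[\pi_1(y-2Ct)+\tau(\pi_1-\alpha_1)\big].
$$

Hence $\ell'(0)=0$. Moreover, $\ell''(0)$ is $2C\bar\pi$ plus terms independent of $C$. Fix $C>0$ so that $\ell''(0)>0$.

For sufficiently small $\epsilon$, the following hold for all $\omega$:

- $p_1$ is a probability vector and $\pi_1\in[a,b]$;
- $\ell$ is strictly convex on $[-\epsilon,\epsilon]$;
- $|\mathbf g|\le\Gamma:=\epsilon(1+2C\epsilon)$, and $\epsilon\varphi'\ge\varphi\Gamma$;
- $|\mathbb E\mathbf d|\le\zeta\Gamma$.

For the last item, $\mathbf d=0$ if $\xi=0$, and otherwise $|\mathbb E\mathbf d|\le\epsilon(\xi+O(\epsilon))$. All losses and their first two derivatives in $\omega$ are bounded, so $L,\Delta,H$ are finite. If $\zeta=0$, then $\tau=0$ and $\omega$ belongs to the predictor alone.

Direct learning is SGD on $\mathcal L$. For a constant $C'$,

$$
\mathbb E\omega_{i+1}^2\le\mathbb E\omega_i^2-2\gamma\,\mathbb E[\omega_i\mathcal L'(\omega_i)]+C'\gamma^2.
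$$

The continuous function $\omega\mathcal L'(\omega)$ is positive for $\omega\ne0$. Let $J$ be uniform on $\{0,\dots,I-1\}$. Since $\gamma\asymp I^{-1/2}$, summing gives $\mathbb E\omega_J^2=O(1)$ and $\mathbb E[\omega_J\mathcal L'(\omega_J)]\to0$. Therefore $\omega_J\to0$ in probability. As $\mathcal L_1'$ is bounded and continuous, $M\to|\mathcal L_1'(0)|=\epsilon\varphi'\ge\varphi\Gamma$. ∎

### Lemma 4.2 (progress of direct steps)

*Proof.* The step in Eq. (6) preserves $\sum_j\theta_j$. Use $e^t\le1+t+t^2$ for $|t|\le1$, together with $(\pi_j-\sigma_j)^2\le\pi_j+\sigma_j$. Then

$$
\begin{aligned}
D(w,\tilde u)-D(w,u)&=\sum_j\frac{w_j}{u_j}\big(e^{-\gamma(\pi_j-\sigma_j)}-1\big)\\
&\le\sum_j\frac{w_j}{u_j}\big(-\gamma(1-\gamma)\pi_j+\gamma(1+\gamma)\sigma_j\big).
\end{aligned}
$$

The last expression is the right side of Eq. (2).

The contribution $D_r$ of row $r$ is convex in $\theta_r$, with partial derivatives $1-w_j/u_j$. By Eq. (7) and $W_r\in[1/B,1]$,

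$$
D_r(w,\tilde u)\ge D_r(w,u^+)+\mu(W_r-U_r^+)\ge D_r(w,u^+).
$$

This proves Eq. (2).

Now let $Q=W(x)/U(x)\in[1/B,B]$ and $t=p_w(y\mid x)/p_u(y\mid x)$. The right side of Eq. (2) equals

$$
-\gamma(1-\gamma)Q(t-1)+2\gamma^2Q\le-\gamma(1-\gamma)Q\log t+2\gamma^2B.
$$

Given $x$, the mean of $\log t$ is $\mathrm{KL}(P\|p_u)-\mathrm{KL}(P\|p_w)$. Both terms are nonnegative and $Q$ does not depend on $y$, so

$$
\mathbb E[Q\log t]\ge\mathcal E(u)/B-B\mathcal E(w).
$$

Telescoping, with $D\ge0$ and $1-\gamma\ge1/2$, gives

$$
\frac1I\sum_{i<I}\mathbb E\,\mathcal E(u^i)\le B^2\mathcal E(w)+\frac{2B\Phi}{\gamma I}+4B^2\gamma.
$$

Substituting $\Phi=2\gamma^2I$ proves Eq. (3). ∎

### Lemma 4.3 (from source-wise losses to a good start)

*Proof.* Let $o_r$ be the mass of $q_r$ on inactive entries. Put $\bar q_j=q_j/(1-o_r)$ on the active entries of row $r$, and $\bar q_j=0$ elsewhere. Then $\varepsilon_s=\bar\varepsilon_s+\tilde\varepsilon_s$, where

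$$
\bar\varepsilon_s=\mathbb E\,\mathrm{KL}(m_{s,x_s}\|\bar q_{s,x_s}),\qquad
\tilde\varepsilon_s=-\mathbb E\log(1-o_{s,x_s})\ge\mathbb E\,o_{s,x_s}.
$$

*Truncation.* Take a feasible $v$ with $\mathcal E(v)=\mathcal E^*$, and set $v'_j=\min\{v_j,4S\bar q_j\}$. Define $\hat m_{s,c,k}=\mathbb E[p_v(k\mid x)\mid x_s=c]$. Since $V(x)\le S$ and KL is jointly convex,

$$
v_j\le S\hat m_j,\qquad\mathbb E\,\mathrm{KL}(m_{s,x_s}\|\hat m_{s,x_s})\le\mathcal E^*.
$$

Write $\log_+=\max\{0,\log\}$. For $t>0$,

$$
\log_+\frac1{et}\le\psi(t),\qquad\log_+\frac{et}4\le\psi(t).
$$

The first inequality is immediate, and the second follows from $2\log(t/2)\le t-2$.

Take $(x,y)$ in the support of $P$, and let $j$ range over its $S$ active entries $(s,x_s,y)$. Then

$$
\log\frac{v(x,y)}{v'(x,y)}
\le\sum_j\log_+\frac{v_j}{4S\bar q_j}
\le\sum_j\log_+\Big(\frac{m_j}{e\bar q_j}\cdot\frac{e\hat m_j}{4m_j}\Big)
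\le\sum_j\Big[\psi\Big(\frac{\bar q_j}{m_j}\Big)+\psi\Big(\frac{\hat m_j}{m_j}\Big)\Big].
$$

For probability vectors $m$ and $p$, we have $\sum_{k:m_k>0}m_k\psi(p_k/m_k)\le\mathrm{KL}(m\|p)$. Taking expectations yields

$$
\mathbb E\log\frac{v(x,y)}{v'(x,y)}\le\sum_s\bar\varepsilon_s+S\mathcal E^*.\tag{9}
$$

*Restoring the row sums.* Let $\delta=1/(I+1)$ and

$$
v''_r=(1-\delta)v'_r+\big(V_r-(1-\delta)V'_r\big)\bar q_r.
$$

This row is supported on active entries and has sum $V_r$. The coefficient of $\bar q_r$ lies in $[\delta/B,1]$. Hence $\delta/B\le v''_j/\bar q_j\le4S+1$ on active entries.

*Inactive entries.* Set $w_j=(1-o_r)v''_j$ on active entries and $w_j=q_j$ on the others. Then $W_r=(1-o_r)V_r+o_r\in[1/B,1]$, so $w$ is positive and feasible. Inactive entries contribute zero to $D(w,q)$. Each active entry contributes $\psi(v''_j/\bar q_j)\le4S+\log(B/\delta)$. This proves the bound on $D$.

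On the support of $P$, using $V(x)\ge S/B$,

$$
w(x,y)\ge(1-\delta)\,v'(x,y)\prod_s(1-o_{s,x_s}),\qquad
W(x)\le V(x)\Big(1+\frac BS\sum_so_{s,x_s}\Big).
$$

Take logarithms and expectations. By Eq. (9) and $-\log(1-\delta)\le1/I$,

$$
\mathcal E(w)\le(S+1)\mathcal E^*+\sum_s\bar\varepsilon_s+\Big(1+\frac BS\Big)\sum_s\tilde\varepsilon_s+\frac1I,
$$

which implies the claim. ∎

### Theorem 4.4 (global convergence)

*Proof.* We have $2\le K\le1/\rho$, $n,N\ge2$, $\Lambda>2$ and $\gamma\le1/2$. Put $\delta=1/(I+1)$.

*Direct optimization.* Let $v$ attain $\mathcal E^*$, and set $w_r=(1-\delta)v_r+\delta V_ru_r^0$. The row sums are unchanged, so $p_w\ge(1-\delta)p_v$ and $\mathcal E(w)\le\mathcal E^*+1/I$. Since $\delta/B\le w_j/u_j^0\le1+v_j/\rho$,

$$
D(w,u^0)\le\frac n\rho+nK\log\frac B\delta\le\frac{n\Lambda}\rho=\Phi.
$$

Here $\Phi\ge8$, so $1/I=2\gamma^2/\Phi\le\gamma/8$. Eq. (3) bounds the average excess loss by $B^2(\mathcal E^*+8.125\gamma)$, which implies Eq. (4).

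*Impartial phase.* The function $\sum_s\mathcal L_s$ is convex in $\theta$, and its sample gradients have squared norm at most $2S$. Define

$$
\theta_j^*=\theta_j^0+\log(1+Im_j/u_j^0).
$$

Only active entries differ from $\theta^0$, so $\|\theta^*-\theta^0\|^2\le N\Lambda^2$. The predictors of $\theta^*$ are $(u^0+Im)/(I+1)\ge(1-\delta)m$, so each has source-wise excess loss at most $1/I$.

Apply the usual convex SGD argument [14] with step $\gamma/S$: expand $\|\theta^{i+1}-\theta^*\|^2$, take expectations, telescope, and use Jensen's inequality for the averaged iterate. Its predictors $q$ satisfy

$$
\mathbb E\sum_s\varepsilon_s\le\frac{SN\Lambda^2}{2\gamma I}+\gamma+\frac SI=2\gamma+\frac SI.\tag{10}
$$

*Collective phase.* From $I\ge2NS\Lambda^2\ge32$ we get $\Lambda\ge\log132>4$. Thus $N(4S+\Lambda)\le\Phi$ and $S/I=2\gamma^2/(N\Lambda^2)\le\gamma/32$.

Condition on the impartial phase. The collective phase starts at $q$, and Lemma 4.3 supplies $w$ with $D(w,q)\le\Phi$. Since this phase uses fresh samples, Eq. (3) applies to $w$. Averaging over the impartial phase and using Eq. (10),

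$$
\mathbb E\,\mathcal E(w)\le(S+1)\mathcal E^*+\frac{3B}2\Big(2+\frac1{32}\Big)\gamma+\frac\gamma{64}\le(S+1)\mathcal E^*+3.1B\gamma.
$$

The average excess loss is therefore at most $(S+1)B^2\mathcal E^*+11.1B^3\gamma$. Since $11.1/\sqrt2<8$, Eq. (5) follows. ∎

### Theorem 5.1 (lower bound for direct learning)

*Proof of (i).* Let $T=\sum_{l<i}\gamma_l\le K/(30B)$, and define

$$
Z=\sum_{l<i:\ x^l\ne(*,*)}\frac{\gamma_l}{u^l(x^l,y^l)},
$$

where $(x^l,y^l)$ is the sample at step $l$. We first bound $Z$, and then show that each informative entry needs a fixed share of it in order to grow.

Let $w$ equal $u^0$ except in row $r=(1,\circ)$, where $w_r=u_r^0/2+(e_0+e_1)/4$. Then

$$
D(w,u^0)=(K-2)\psi(\tfrac12)+2\psi(\tfrac12+\tfrac K4)\le0.7K.
$$

Every sample counted in $Z$ has $w(x,y)\ge1/4$. Summing Eq. (2) gives $Z/8\le0.7K+1.5BT\le0.75K$. Hence

$$
Z\le6K.\tag{11}
$$

Now fix an entry $j=(2,c,k)$. A gradient step can decrease $1/u_j$ only if the sample is $((\circ,c),k)$. The decrease is then at most $\gamma_l\pi_j/u_j=\gamma_l/u(x,y)$, which is that sample's term in $Z$.

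A projection decreases $1/u_j$ only if $\mu>0$. By Eqs. (7) and (8), the decrease is

$$
(e^{\mu u_j^+}-1)/u_j^+\le1.5\mu.
$$

In this case $U_r^+=1/B\le U_r$ for the row $r$ of $j$, so some entry $j'$ of that row has $u_{j'}^+\le u_{j'}$. For this entry,

$$
\mu e^{-\gamma_l}u_{j'}\le\mu u_{j'}^+=\theta_{j'}^+-\tilde\theta_{j'}\le\theta_{j'}-\tilde\theta_{j'}\le\gamma_lu_{j'}/U(x).
$$

Since $U(x)\ge2/B$, we obtain $1.5\mu\le2B\gamma_l$. All projections together therefore decrease $1/u_j$ by at most $2BT\le K/15$.

Initially $1/u_j=K$. If $u_j^i>6/K$, the samples belonging to $j$ must have contributed at least $K-K/6-K/15>3K/4$ to $Z$. By Eq. (11), at most eight entries can do so.

Let $\bar c$ be the parity of $c$. For all but at most eight values of $c$,

$$
p_{u^i}(\bar c\mid(\circ,c))\le q_{1,\circ,\bar c}+\frac{3B}K\le q_{1,\circ,\bar c}+\frac1{16}.
$$

The average of the left side over all $c$ is at most $\frac12+\frac1{16}+\frac8{128}=\frac58$, whereas the true probability is $\frac34$. Pinsker's and Jensen's inequalities give $\mathcal E(u^i)\ge\frac12\cdot2\cdot(\frac18)^2=\frac1{64}$.

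Without projection, the same proof works with $B=2$ as long as all row sums are at least $1/2$. While they are, a step increases $1/u_j$ for an inactive entry by at most $1.5\gamma_l/U(x)\le1.5\gamma_l$. For $T\le K/60$, inactive entries thus stay above $1/(1.025K)$. Every row sum is then at least $(K-2)/(1.025K)\ge1/2$, which closes the induction.

*Proof of (ii).* The rows $(1,*)$ and $(2,*)$ remain equal, because they receive equal updates and the projection is unique. Write $\theta,u,q$ for this common row, and put

$$
z=\theta_1-\theta_0,\qquad F(z)=\log\cosh(z/2).
$$

The conditional KL divergence at $(*,*)$ is $F(z)-\log(q_0+q_1)\ge F(z)$. We use four elementary facts:

- $F''=\frac14-F'^2$;
- $F'^2\le F/2$, by Pinsker's inequality;
- $|F'''|\le F''$;
- $F(z)/z^2$ is nonincreasing in $|z|$, because $F'(z)/z$ is.

On a sample with $x=(*,*)$, the gradient step changes $z$ by

$$
\xi=\tfrac\gamma2\big(2y-1-2(q_0+q_1)F'(z)\big).
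$$

Thus $|\xi|\le\gamma$, $\mathbb E\xi=-\gamma(q_0+q_1)F'(z)$ and $\mathbb E\xi^2\ge\gamma^2/4$. Within distance $1/2$ of $z$, we have $F''\ge F''(z)/2$. Taylor's theorem gives

$$
\mathbb EF(\tilde z)\ge F(z)-\gamma F'(z)^2+\frac{\gamma^2}{16}\Big(\frac14-F'(z)^2\Big)\ge(1-\gamma)F(z)+\frac{\gamma^2}{64}.
$$

By Eq. (7), the projection satisfies $z^+-\tilde z=\mu(u_0^++u_1^+)\tanh(z^+/2)$. The gradient step in this row has norm at most $\gamma/\sqrt2$, so Eq. (8) gives $|\mu|(u_0^++u_1^+)\le\gamma$. Therefore $|\tilde z|\le(1+\gamma/2)|z^+|$, and

$$
F(z^+)\ge\frac{F(\tilde z)}{(1+\gamma/2)^2}\ge(1-\gamma)F(\tilde z).
$$

Combining the last two displays, $\mathbb EF(z^+)\ge(1-2\gamma)F(z)+\gamma^2/128$. Such samples occur with probability $1/2$, so $A_i=\mathbb EF(z_i)$ obeys

$$
A_{i+1}\ge(1-\gamma)A_i+\frac{\gamma^2}{256},\qquad\text{and hence}\qquad A_i\ge\frac\gamma{256}\big(1-(1-\gamma)^i\big).
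$$

For $i\ge1/\gamma$, it follows that $\mathbb E\,\mathcal E(u^i)\ge A_i/2\ge\gamma/1024$.

Put $i_0=K/(30B\gamma)\ge1/\gamma$. Part (i) gives $\mathcal E(u^i)\ge1/64$ for $i\le i_0$. Therefore

$$
\frac1I\sum_{i<I}\mathbb E\,\mathcal E(u^i)\ge\max\Big\{\frac\gamma{1024},\ \frac1{64}\min\Big\{1,\frac{i_0}I\Big\}\Big\}.
$$

If $i_0\ge I$, this is at least $1/64$. Otherwise it is at least the geometric mean of its two terms, which is $\frac1{256}\sqrt{K/(30BI)}$. Since $K=1/\rho$, the claim follows. ∎
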